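# FPMM: a Fractional Proximal Method of Multipliers for Prioritized Convex Quadratic Programs with Fixed Penalties

Claude

*Autonomous unpublished manuscript*

***Abstract*—On an infeasible convex quadratic program (QP), the proximal method of multipliers behind PROXQP ranks two goals without changing its penalties: constraint violation first, cost second. Control problems often have $K\geqslant3$ ranked goals. We ask whether the same subproblem, with fixed penalties, can rank them all when only its proximal center is updated differently, and how fast. Our method, FPMM, updates the center with differences of fractional order. For every convex QP with a feasible dual and for all positive penalties, its primal iterates converge to a solution of the $K$-level hierarchy, and the optimality residuals of its averaged iterates are $O(k^{-2/K})$. No constraint qualification is needed. The exponent is optimal among stable linear time-invariant update rules, whatever their memory. With $p<K/2$ subproblems per iteration, the best exponent of such rules on equality-constrained hierarchies is exactly $2p/K$.**

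***Index Terms*—Quadratic programming, augmented Lagrangian, hierarchical optimization, fractional calculus**

## I. INTRODUCTION

A controller must return an input even when its constraints contradict each other. Consider the problem

$$\min_{x\in\mathbb R^n}\ f(x)\overset{\text{def}}=\tfrac12x^\top Hx+g^\top x\quad\text{s.t.}\quad Cx\leqslant u,\tag{QP}$$

with $H$ symmetric positive semi-definite. When it is infeasible, the PROXQP solver of Bambade et al. [1] solves the *closest feasible* QP, obtained by the smallest $\ell_2$ shift of $u$. The penalties need not tend to zero for this to happen, so factorizations can be reused.

This shift treats all rows alike, including those that describe the physics. Take the plant $\xi^+=3\xi+\nu$ and a one-step predictive controller with constraints

$$\xi_0=\xi,\qquad \xi_1=3\xi_0+\nu,\qquad |\xi_0|,|\xi_1|\leqslant1.$$

For a measured state $\xi>1$, the closest feasible QP plans from $\xi_0=(\xi+1)/2$. The true successor is $\xi^+=\xi_1+\frac32(\xi-1)$, so $\xi^+-5\geqslant\frac32(\xi-5)$. The loop diverges from every $\xi>5$, whatever the cost. If the equalities are ranked above the bounds, the state returns to $[-1,1]$ in one step.

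We therefore split the rows into blocks $(C_l,u_l)$, $l=1,\dots,K-1$, by decreasing priority. With $f_l(x)=\frac12\|[C_lx-u_l]_+\|^2$ and $f_K=f$, the goal is to find a point of $X_K$, where

$$X_0=\mathbb R^n,\qquad X_l=\operatorname*{arg\,min}_{x\in X_{l-1}}f_l(x).\tag{HQP}$$

The closest feasible QP is the case $K=2$. Can the subproblem of PROXQP, with its penalties frozen, solve (HQP) for every $K$ under a time-invariant update, and at what rate? Our contributions are the following.

- ↪ We introduce FPMM, which solves one such subproblem per iteration. If the dual of (QP) is feasible, its primal iterates converge to a point of $X_K$ (Theorem 1), and its averaged iterates have residuals $O(k^{-2/K})$ (Theorem 2).
- ↪ We prove that no stable linear time-invariant rule using $p<K/2$ subproblems per iteration has error $o(k^{-2p/K})$ on all problems, even with infinite memory (Theorem 3). FPMM is thus optimal in this class for $p=1$.
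- ↪ On equality-constrained hierarchies, we attain the exponent $2p/K$ for every $p$ (Proposition 1).

Section II fixes the setting. Section III presents the method, and Section IV the lower bound. Section V discusses earlier work. The proofs are in the appendix.

## II. BACKGROUND

### A. Notation

Norms are Euclidean. Some rows may be equalities. On those rows, $\leqslant$ is read as $=$, the map $[\cdot]_+$ is the identity, and multipliers have no sign. We write $z\in\mathcal K$ when $z=[z]_+$.

Sequences are indexed by $k\geqslant0$ and vanish for $k<0$. The average of a sequence $y$ is $\hat y^k=\frac1{k+1}\sum_{j\leqslant k}y^j$. Its generating function is $\sum_ky^kw^k$, and we write $t=1-w$ throughout.

### B. Optimality conditions

For $l<K$, the vector $s_l=[C_lx-u_l]_+$ is the same for all $x\in X_l$. Indeed, it is the least-norm point of the polyhedron $\{v:\exists x\in X_{l-1},\ C_lx\leqslant u_l+v\}$. With $b=u+s$, we get

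$$X_l=\{x:\ C_jx\leqslant b_j\text{ for }j\leqslant l\}.$$

Thus (HQP) is (QP) with $u$ replaced by the unknown vector $b$. We measure accuracy by the three stopping residuals of [1, Eq. (1)] for this shifted problem. For $\lambda\in\mathcal K$,

$$\operatorname{res}(x,\lambda)\overset{\text{def}}=\max\big\{\|Hx+g+C^\top\lambda\|,\ \|[Cx-b]_+\|,\ |x^\top Hx+g^\top x+b^\top\lambda|\big\}.$$

### C. Proximal method of multipliers

Fix penalties $\rho,\mu_1,\dots,\mu_{K-1}>0$. The $\mu_l$ may all be equal. Given a center $(\check x,\check z)$, the proximal subproblem computes

$$\begin{aligned}x&=\operatorname*{arg\,min}_{x'}\ f(x')+\frac\rho2\|x'-\check x\|^2+\sum_{l<K}\frac1{2\mu_l}\big\|[C_lx'-u_l+\mu_l\check z_l]_+\big\|^2,\\ z_l&=\big[\check z_l+(C_lx-u_l)/\mu_l\big]_+.\end{aligned}\tag{1}$$

The proximal method of multipliers (PMM) [2] uses the last solution as the next center.

### D. Fractional differences

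For real $\alpha$, let $\Delta^\alpha$ multiply generating functions by $t^\alpha$ (see, e.g., [3]):

$$\Delta^\alpha y^k=y^k-M_\alpha y^k,\qquad M_\alpha y^k\overset{\text{def}}=\sum_{j=1}^k(-1)^{j-1}\binom\alpha j\,y^{k-j}.$$

The term $M_\alpha y^k$ involves only the past. For instance, $M_1y^k=y^{k-1}$ and $M_0=0$.

Let $\kappa_a$ be the sequence with generating function $t^{-a}$. For $a>0$, it is positive and $\kappa_a^k\sim k^{a-1}/\Gamma(a)$. For $a\leqslant0$, it is absolutely summable.

### E. Discussion

On equality constraints, PMM gives the constraints, the cost and the proximal term weights proportional to $t^{-1}$, $1$ and $t$. The long-run behavior corresponds to $t\to0$, where these weights separate. Moreover, all three have positive real part for $|w|<1$, which makes the iteration stable.

Every power of $t$ between $-1$ and $1$ shares this last property. This suggests placing the additional levels at fractional powers.

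## III. FPMM

### A. The algorithm

Set

$$\gamma=2/K,\qquad\alpha_l=1-\gamma(l-1),\quad l=1,\dots,K+1.$$

The orders $\alpha_l$ decrease evenly from $1$ to $-1$.

---

**Algorithm 1: FPMM**

**Inputs:** penalties $\rho,\mu_l>0$; accuracies $\epsilon^k\geqslant0$ with $\sum_k\epsilon^k<\infty$.

**for** $k=0,1,\dots$ **do**

1. Set $\check x^k=x^{k-1}+\rho^{-1}M_{1-\gamma}(Hx+g)^k$.
2. Set $\check z_l^k=M_{\alpha_l}z_l^k$ for $l<K$.
3. Find $x^k$ at which the objective in (1) has gradient norm at most $\epsilon^k$. Compute $z^k$ by the second line of (1).

**Output:** $x^k$ and the multiplier estimate $\lambda^k=\Delta^{\gamma-1}z^k\in\mathcal K$.

---

Here $Hx+g$ denotes the sequence of gradients $Hx^j+g$, $j\geqslant0$. For $K=2$, Algorithm 1 is PMM. From now on, $K\geqslant3$.

### B. Convergence properties

We need only the hypothesis that [1, Corollary 1] makes for two levels.

**Assumption 1.** *The dual of (QP) is feasible: $Hx^\circ+g+C^\top\eta=0$ for some $x^\circ$ and some $\eta\in\mathcal K$.*

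**Theorem 1** (Convergence). *Under Assumption 1, for all positive penalties, the iterates $x^k$ of FPMM converge to a solution of (HQP).*

*Proof.* See Appendix D. □

**Theorem 2** (Rate). *Under Assumption 1, for all positive penalties, the averaged iterates of FPMM satisfy*

$$\operatorname{res}(\hat x^k,\hat\lambda^k)=O(k^{-2/K}).$$

*The constant depends on the problem, the penalties and the run.*

*Proof.* See Appendix E. □

Any level may be inconsistent, rows may be linearly dependent, and $H$ may vanish. Strict complementarity is not required.

### C. Several subproblems per iteration

Richardson extrapolation, which is classical along penalty paths [4], multiplies the exponent when all rows are equalities.

**Proposition 1.** *Suppose that Assumption 1 holds and that all rows are equalities. For $i=1,\dots,p$, let $x_i^k$ be the iterates of FPMM with exact solves and penalties $i\rho$ and $i^{K-l}\mu_l$. Then, for some solution $x^\star$ of (HQP),*

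$$\sum_{i=1}^p(-1)^{i-1}\binom pi x_i^k=x^\star+O(k^{-2p/K}).$$

*Proof.* See Appendix F. □

## IV. LIMITS OF TIME-INVARIANT RULES

### A. The class of rules

A *linear time-invariant rule with $p$ subproblems* solves $p$ instances of (1) in turn at each iteration. Each instance has its own fixed positive penalties. The rule starts from zero and outputs a fixed linear combination $x^k$ of the $p$ primal solutions.

We restrict its behavior only on equality-constrained problems with exact solves. There, the centers are formed from all previously solved subproblems as follows:

- $\check z_l$ is a linear combination of earlier multipliers $z_l$ and residuals $C_lx-u_l$;
- $\check x$ is a linear combination of earlier vectors $x$, $Hx+g$ and $C_l^\top z_l$.

The coefficients are real scalars that do not depend on the problem data. They may depend on the level, on the two subproblems involved, and on the time lag, with subexponential growth in the lag.

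The rule is *stable* if, on these problems, the response to a single error in one of its equations grows subexponentially. It has *finite memory* if its coefficient sequences have rational generating functions. This covers linear recursions with finitely many auxiliary vectors, such as relaxation and constant momentum.

FPMM and the scheme of Proposition 1 are stable rules of this class (Appendix F).

### B. The lower bound

**Theorem 3** (Optimality of the exponent). *Let $2p<K$. For every stable linear time-invariant rule with $p$ subproblems, there is an equality-constrained instance of (HQP) with $n=1$, satisfying Assumption 1 and having a unique solution $x^\star$, on which*

$$\limsup_{k\to\infty}\ k^{2p/K}\,|\hat x^k-x^\star|>0.$$

*The same holds for $x^k$. On this instance, $\operatorname{res}(x,\lambda)\geqslant c|x-x^\star|$ for some $c>0$ and all $x,\lambda$.*

*Proof.* See Appendix G. □

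**Corollary 1.** *If $2p<K$, a stable linear time-invariant rule with $p$ subproblems and finite memory fails to converge to the solution of some such instance.*

*Proof.* Its output has a rational generating function. Convergence to $x^\star$ would therefore be geometric, contradicting Theorem 3. □

**Remark 1** (Scope). FPMM stores its whole history, and Corollary 1 shows that infinite memory is unavoidable in this class. Theorem 3 does not apply to rules that change with time, such as solving the levels one after another.

## V. RELATED WORK

**Two levels.** Chiche and Gilbert [5] proved that the augmented Lagrangian method solves the closest feasible QP at a linear rate. Dai and Zhang [6] and Andrews, Carpentier and Taylor [7] treat general convex problems.

**More levels.** Robotics solvers use cascades of QPs or dedicated active-set methods [8]. Single-loop schemes use weights that vanish at different speeds [9], [10].

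The closest works are two recent augmented Lagrangian methods. Andrews, Carpentier and Sathya [11] rank two groups of constraints by sending the ratio of their penalties to zero. Yamakawa, Yamanaka and Yamashita [12] approximate the hierarchical shift through an auxiliary problem with varying weights. FPMM handles any number of levels with neither varying weights nor an auxiliary problem, and it comes with a matching lower bound. On the other hand, it is limited to QPs.

**Techniques.** Identity (2) below is a discrete form of a standard energy identity for fractional diffusion [13]. The last step in the proof of Theorem 1 follows Opial [14]. Theorem 3 was suggested by the order barrier $2p$ for A-stable integrators with $p$ implicit stages [15], [16]. As in that barrier, unconditional stability limits the variation of a complex argument.

## VI. CONCLUSION

With fixed penalties, the subproblem of PROXQP can rank any number of levels of a dual-feasible convex QP. For $K\geqslant3$ and one subproblem per iteration, the best rate of averaged iterates among stable linear time-invariant rules is $k^{-2/K}$.

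The results are theoretical, and we have not assessed FPMM numerically. Two questions remain open when inequalities are present: whether the last iterate has the rate of Theorem 2, and whether the exponent $2p/K$ is attainable for $p\geqslant2$.

## APPENDIX

Appendices A to C compare the iterates with a reference trajectory built from a penalty path. Theorems 1 and 2 both follow from that comparison.

### A. Energy of a fractional difference

For $0<\theta\leqslant1$, write $t^\theta=1-\sum_{j\geqslant1}c_jw^j$. Then $c_j\geqslant0$, $\sum_jc_j=1$ and $\sum_{j>k}c_j=\kappa_{1-\theta}^k$. For a sequence $y$, define

$$S^k=\sum_{j=0}^k\kappa_{1-\theta}^j\|y^{k-j}\|^2,\qquad R^k=\sum_{j\geqslant1}c_j\|y^k-y^{k-j}\|^2.$$

For $\theta=0$, set $S^k=0$ and $R^k=2\|y^k\|^2$. In both cases,

$$2\langle y^k,\Delta^\theta y^k\rangle=S^k-S^{k-1}+R^k.\tag{2}$$

For $\theta>0$, this follows by expanding the squares in $R^k$ and using $\Delta^\theta y^k=\sum_{j\geqslant1}c_j(y^k-y^{k-j})$. Put $B^k=S^k+\sum_{j\leqslant k}R^j$.

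**Lemma 1.** *For $\theta\in[0,1]$, we have $\|y^k\|^2\leqslant B^k$ and $\|\Delta^\theta y^k\|^2\leqslant R^k\leqslant B^k$. If $B$ is bounded, then:*

*(a) $\Delta^\theta y^k\to0$;*

*(b) $\sum_{j\leqslant k}\|y^j\|^2=O(k^\theta)$ and $\|\Delta^{\theta-1}y^k\|^2=O(k^{1-\theta})$;*

*(c) if $\theta<1$, then $\sum_k(S^k+\|y^k\|^2)/(k+1)<\infty$.*

*Proof.* The first inequality is immediate, and the second is Jensen's inequality. It gives (a), since $R$ is summable. By Cauchy–Schwarz,

$$\|\Delta^{\theta-1}y^k\|^2\leqslant\kappa_{2-\theta}^k\sum_j\kappa_{1-\theta}^j\|y^{k-j}\|^2\leqslant\kappa_{2-\theta}^kB^k.$$

This is the second bound in (b). The first is clear for $\theta=1$.

For $\theta<1$, we have $R^k\geqslant\kappa_{1-\theta}^k\|y^k\|^2$, by keeping only the terms $j>k$ when $\theta>0$. Hence $\sum_k(k+1)^{-\theta}\|y^k\|^2<\infty$, which completes (b). It also gives (c), because $\sum_{k\geqslant j}\kappa_{1-\theta}^{k-j}/(k+1)=O((j+1)^{-\theta})$ for $0<\theta<1$. □

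### B. The penalty path

For $\tau>0$, let $x(\tau)$ minimize

$$\sum_{l<K}\frac{\tau^{l-K}}{\mu_l}f_l(x)+f(x)+\frac{\tau\rho}2\|x\|^2.$$

Define $v(\tau)=[Cx(\tau)-u]_+$, $\sigma(\tau)=v(\tau)-Cx(\tau)+u$ and $\lambda_l(\tau)=\tau^{l-K}v_l(\tau)/\mu_l$. Optimality reads

$$\tau\rho x(\tau)+Hx(\tau)+g+C^\top\lambda(\tau)=0.\tag{3}$$

**Lemma 2.** *Under Assumption 1, these functions are rational for small $\tau>0$. On each row $i$, one of $\lambda_i,\sigma_i$ vanishes for all small $\tau$. Moreover, $x(\tau)$ tends to a point $x^\star\in X_K$ as $\tau\downarrow0$.*

*Proof.* For each choice $A$ of active rows, including the equalities, (3) is a nonsingular linear system with a rational solution. The sign conditions that validate $A$ hold either for all small $\tau$ or for no small $\tau$. There are finitely many choices, so one set $A$ is valid for all small $\tau$. Then $\sigma=0$ on $A$ and $\lambda=0$ outside $A$.

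Suppose that $x(\tau)=\tau^{-m}(d+o(1))$ with $m\geqslant1$ and $d\neq0$. By (3) and Assumption 1,

$$\tau\rho\,d^\top x(\tau)+d^\top H(x(\tau)-x^\circ)+\sum_i(Cd)_i(\lambda_i(\tau)-\eta_i)=0.$$

For small $\tau$, the first term is positive and the second is nonnegative. On an inequality row with $(Cd)_i<0$, we have $\lambda_i=0\leqslant\eta_i$. On any other row with $(Cd)_i\neq0$, $\lambda_i$ diverges with the sign of $(Cd)_i$. Every summand is thus nonnegative, a contradiction. So $x(\tau)$ has a finite limit $x^\star$.

Fix $l\leqslant K$ and assume inductively that $x^\star\in X_{l-1}$. Multiply (3) by $\tau^{K-l}$. This shows that $-\nabla f_l(x(\tau))$ is within $O(\tau)$ of the polyhedral cone

$$\Big\{\sum_{j<l}C_j^\top z_j:\ z\in\mathcal K,\ z=0\text{ outside }A\Big\}.$$

This closed cone therefore contains $-\nabla f_l(x^\star)$. The rows of $A$ in levels $j<l$ satisfy $(Cx^\star-u)_i=[Cx^\star-u]_{+,i}=s_i$, so they are active in the description of $X_{l-1}$. Hence $x^\star\in X_l$. □

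### C. Comparison with a reference

Write $\approx$ between sequences whose difference is absolutely summable. For FPMM, put $v_l=\mu_l\Delta^{\alpha_l}z_l$ and $\sigma=v-Cx+u$. Then

$$\begin{gathered}\rho\Delta x+\Delta^{1-\gamma}(Hx+g)+C^\top z\approx0,\qquad Cx-u\approx v-\sigma,\\ v_l\approx\mu_l\Delta^{\alpha_l}z_l\ \text{ if }\alpha_l\geqslant0,\qquad \mu_lz_l\approx\Delta^{-\alpha_l}v_l\ \text{ if }\alpha_l<0.\end{gathered}\tag{4}$$

By the second line of (1), $\sigma=0$ on equality rows, and on inequality rows

$$z_i^k\geqslant0,\qquad\sigma_i^k\geqslant0,\qquad z_i^k\sigma_i^k=0.\tag{5}$$

A *reference* is a quadruple of sequences $(\bar x,\bar z,\bar v,\bar\sigma)$ that satisfies (4), has $\bar\sigma=0$ on equality rows, and satisfies (5) for all large $k$.

**Construction.** Set $\tau=t^\gamma$ for small $t>0$, and consider the four functions

$$x(\tau)/t,\qquad\lambda(\tau)/\tau,\qquad v(\tau)/t,\qquad\sigma(\tau)/t.$$

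They solve (4) exactly when $\Delta$ is replaced by $t$, and $g,u$ by $g/t,u/t$. This follows from (3) and from $t^{\alpha_l}\tau^{l-K-1}=1/t$.

By Lemma 2, each function is a finite combination of powers $t^{-a}$ with $a>0$, plus a remainder that is bounded as $t\downarrow0$. Drop the remainders and replace each $t^{-a}$ by $\kappa_a$. This defines $(\bar x,\bar z,\bar v,\bar\sigma)$.

All orders in (4) are nonnegative. The generating functions of the resulting defects are therefore finite combinations of powers of $t$ that stay bounded as $t\downarrow0$. They contain no negative power, so the defects are summable and (4) holds.

Let $I$ and $J$ be the sets of inequality rows with $\bar z_i\not\equiv0$ and $\bar\sigma_i\not\equiv0$, respectively. They are disjoint by Lemma 2. Each of these nonzero sequences comes from a nonnegative function, so it is asymptotic to $ck^{a-1}$ with $c,a>0$. For $\bar z_i$, we have $a\geqslant\gamma$. Thus (5) holds for large $k$, and we have built a reference, which we call *canonical*. It satisfies

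$$\bar x^k=x^\star+O(k^{-\gamma}),\qquad\bar v^k=s+O(k^{-\gamma}),\qquad\bar\sigma^k\to b-Cx^\star.\tag{6}$$

Let $\lambda^\star$ be the constant Laurent coefficient of $\lambda(\tau)$. By (3),

$$Hx^\star+g+C^\top\lambda^\star=0.\tag{7}$$

The vector $\lambda^\star$ is supported on $I$ and the equality rows. On all these rows, $(Cx^\star)_i=b_i$.

**Comparison.** Given any reference, write $\tilde x=x-\bar x$, and similarly for $z,v,\sigma$. For $l<K$, set $y_l=\sqrt{\mu_l}\,\tilde z_l$ if $\alpha_l\geqslant0$, and $y_l=\tilde v_l/\sqrt{\mu_l}$ otherwise. Set also

$$y_K=H^{1/2}\tilde x,\qquad y_{K+1}=\sqrt\rho\,\tilde x.$$

Let $S_l,R_l,B_l$ be the quantities of Appendix A for $y_l$ and $\theta_l=|\alpha_l|$. Note that $\theta_K=1-\gamma$, and that $\theta_l=1$ only for $l=1$ and $l=K+1$.

**Lemma 3.** *For every reference, each $B_l$ is bounded, $\sum_lS_l^k$ converges, and the series $\sum_k(\langle\sigma^k,\bar z^k\rangle+\langle\bar\sigma^k,z^k\rangle)$ converges.*

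*Proof.* Let $B=\sum_lB_l$ and $q^k=-\langle\tilde z^k,\tilde\sigma^k\rangle$. For large $k$, (5) gives

$$q^k=\langle\sigma^k,\bar z^k\rangle+\langle\bar\sigma^k,z^k\rangle\geqslant0.$$

Subtract the two copies of (4). Take the inner product of the first relation with $\tilde x^k$ and substitute the others. This gives

$$\Big|\sum_{l=1}^{K+1}\langle y_l^k,\Delta^{\theta_l}y_l^k\rangle+q^k\Big|\leqslant e^k\big(1+\sqrt{B^k}\big)$$

for a summable sequence $e$. Here we used Lemma 1 and (4) to bound $\tilde x^k,\tilde z^k,\tilde v^k$ by a multiple of $1+\sqrt{B^k}$.

By (2), the sum on the left equals $(B^k-B^{k-1})/2$. Summing over time gives $B^k\leqslant c+c\max_{j\leqslant k}\sqrt{B^j}$ for some constant $c$, so $B$ is bounded.

It follows that $B^k+2\sum_{j\leqslant k}q^j$ has summable increments, and hence converges. Since $B\geqslant0$ and $q$ is eventually nonnegative, $\sum_kq^k$ converges, and so does $B^k$. Each $R_l$ is summable, so $\sum_lS_l^k$ converges too. □

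For the canonical reference, Lemma 3 yields

$$\sum_k(k+1)^{\gamma-1}\sigma_i^k<\infty\quad(i\in I),\qquad\sum_k|\bar\sigma_i^k|\,z_i^k<\infty\quad(i\in J).\tag{8}$$

### D. Proof of Theorem 1

Use the canonical reference and put $\mathcal S^k=\sum_{l=2}^KS_l^k$. By Lemma 1(c) and (8),

$$\sum_k\frac1{k+1}\Big(\mathcal S^k+\sum_{l=2}^K\|y_l^k\|^2+\sum_{i\in I}\sigma_i^k+\sum_{i\in J}z_i^k\Big)<\infty.$$

Choose a subsequence along which the parenthesis tends to zero and the bounded sequence $\omega^k=(y_1^k,y_{K+1}^k)$ has a limit $\omega$. Along it, Lemma 1(a) and (4) give

$$\tilde x^k\to d,\qquad\tilde z^k\to\zeta,\qquad\tilde v^k\to0,\qquad\tilde\sigma^k\to-Cd.$$

Here $\zeta$ is supported on level 1, $Hd=0$, $C^\top\zeta=0$, and $Cd=0$ on equality rows.

We claim that $(\bar x+d/2,\ \bar z+\zeta/2,\ \bar v,\ \bar\sigma-Cd/2)$ is also a reference. It satisfies (4), because the first difference of a constant sequence is finitely supported. For (5), there are three cases.

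- If $i\in I$, then $\bar\sigma_i\equiv0$ and $\sigma_i^k\to0$ along the subsequence, so $(Cd)_i=0$. The sequence $\bar z_i^k$ is eventually positive and has a limit in $[0,\infty]$. This limit is at least $-\zeta_i$, because $z_i^k\geqslant0$. Hence $\bar z_i^k+\zeta_i/2>0$ for large $k$.
- If $i\in J$, the same argument applies with $z$ and $\sigma$ exchanged.
- On any other inequality row, $(\zeta_i,-(Cd)_i)$ is a limit of pairs $(z_i^k,\sigma_i^k)$, so it satisfies (5).

The two references give the same $y_2,\dots,y_K$. By Lemma 3, the quantity

$$\psi^k(r)=\|\omega^k-r\omega\|^2+\mathcal S^k$$

converges for $r=0$ and for $r=1/2$. Therefore $\psi^k(1)=2\psi^k(1/2)-\psi^k(0)+\|\omega\|^2/2$ converges. It tends to zero along the subsequence, so its limit is zero. Thus $x^k\to x^\star+d$.

Passing to the limit along the subsequence in $Cx^k-u=v^k-\sigma^k$ gives $C(x^\star+d)\leqslant b$. Finally, (7) and $Hd=0$ give $f(x^\star+d)-f(x^\star)=-\langle\lambda^\star,Cd\rangle=0$. Hence $x^\star+d\in X_K$. □

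### E. Proof of Theorem 2

We again use the canonical reference.

**Primal residual.** For $l<K$,

$$\Big\|\sum_{j\leqslant k}\tilde v_l^j\Big\|=O\big(k^{(1-\alpha_l)/2}\big).$$

If $\alpha_l\geqslant0$, this follows from (4) and the second bound in Lemma 1(b). If $\alpha_l<0$, it follows from the first bound and Cauchy–Schwarz. Since $(1-\alpha_l)/2\leqslant\gamma(K-2)/2=1-\gamma$, (6) gives

$$C\hat x^k-b=-\hat\sigma^k+O(k^{-\gamma}).\tag{9}$$

This bounds the primal residual.

**Dual residual.** Let $e$ be the summable defect of FPMM in the first relation of (4). Applying $\Delta^{\gamma-2}$ to that relation gives

$$r^k\overset{\text{def}}=H\hat x^k+g+C^\top\hat\lambda^k=\frac{\Delta^{\gamma-2}e^k-\rho\Delta^{\gamma-1}x^k}{k+1}=O(k^{-\gamma}),$$

since $x$ is bounded.

**Duality gap.** By (7), the expression $\hat x^{k\top}H\hat x^k+g^\top\hat x^k+b^\top\hat\lambda^k$ equals

$$\|H^{1/2}(\hat x^k-x^\star)\|^2-\langle\lambda^\star,C\hat x^k-b\rangle+\langle\hat\lambda^k,b-Cx^\star\rangle+\langle r^k,x^\star\rangle.$$

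Each of the four terms is $O(k^{-\gamma})$.

- For the first, use Jensen's inequality, (6), and Lemma 1(b) for $y_K$.
- For the second, (8) gives $\hat\sigma_i^k=O(k^{-\gamma})$ for $i\in I$. Then apply (9) on the support of $\lambda^\star$.
- The third involves only rows with $(b-Cx^\star)_i>0$. On these rows, $z_i$ is summable by (6) and (8). Hence $(k+1)\hat\lambda_i^k=\Delta^{\gamma-2}z_i^k=O(k^{1-\gamma})$.
- The fourth is controlled by the dual residual. □

### F. Stability and proof of Proposition 1

On equality constraints, the generating functions of $(x,z)$ solve a linear system with matrix

$$\begin{bmatrix}\rho tI+t^{1-\gamma}H&C^\top\\-C&\operatorname{diag}(\mu_lt^{\alpha_l}I)\end{bmatrix}.$$

Its Hermitian part is positive definite when $\operatorname{Re}t>0$. Its inverse is therefore analytic at every $w\neq1$ with $|w|\leqslant1$. This proves stability.

Eliminating $z$ gives (3). Thus $x_i$ has generating function $x(it^\gamma)/t$, where $x(\cdot)$ is rational and, by Lemma 2, analytic at $0$.

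The weights $(-1)^{i-1}\binom pi$ sum to one and annihilate $i,i^2,\dots,i^{p-1}$. The generating function of the error is therefore $O(|t|^{p\gamma-1})$ near $w=1$. It is also analytic on $\{|w|<1+\delta\}\setminus[1,\infty)$ for some $\delta>0$.

By the transfer theorem [17, Theorem 1], a function that is analytic on such a domain and $O(|1-w|^a)$ at $1$ has coefficients $O(k^{-a-1})$. Taking $a=p\gamma-1$ concludes the proof. □

### G. Proof of Theorem 3

**Test problems.** Let $a\in[0,1]^K$. Level $l<K$ is the scalar equality $\sqrt{a_l}\,x=\sqrt{a_l}\,l$, and $f(x)=\frac{a_K}2(x-K)^2$ up to a constant. Assumption 1 holds with $x^\circ=K$ and $\eta=0$.

For $a\neq0$, the unique solution is $x^\star=\min\{l:a_l>0\}$. A positive multiple of $|x-x^\star|$ is bounded by the primal residual if $x^\star<K$, and by the dual residual if $x^\star=K$.

The generating functions of the iterates solve a square linear system whose entries are holomorphic in $|w|<1$. Let $D(a,w)$ be its determinant. It is nonzero at $w=0$, since each subproblem has a unique solution. Stability makes the inverse matrix holomorphic in the disc, so $D(a,w)\neq0$ for $|w|<1$.

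When all $a_l$ are positive, substitute $z_l=\sqrt{a_l}\,z_l'$ and divide the equations of level $l$ by $\sqrt{a_l}$. The determinant is unchanged. Only the $p$ stationarity equations now depend on $a$, and they do so affinely. By Cramer's rule,

$$t\sum_kx^kw^k=\frac{N(a,w)}{D(a,w)},\tag{10}$$

where $N$ and $D$ are polynomials in $a$ of total degree at most $p$. By continuity, this holds on the whole cube. At $a=0$ the output is zero, so $N(0,w)=0$.

**What stability allows.** Fix $a$ and factor

$$D(ra,w)/D(0,w)=\prod_{i=1}^p\big(1+r\beta_i(w)\big).$$

The multiset of the $\beta_i$ depends continuously on $w$. The product does not vanish for $r\in[0,1]$, so $1+\beta_i\notin(-\infty,0]$.

Hence $h(w)=D(a,w)/D(0,w)$ has the continuous argument $\sum_i\operatorname{Arg}(1+\beta_i)\in(-p\pi,p\pi)$. This argument is zero at $w=0$, where the coefficients are real. Thus $\phi=h^{1/(2p)}$ is holomorphic, has positive real part, and is real at $0$.

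Carathéodory's inequality for such functions states that $|\phi(w)|\leqslant\phi(0)\frac{1+|w|}{1-|w|}$. Since $h(0)$ is bounded over the cube, there is a constant $c$ such that

$$\max_{a\in[0,1]^K}|D(a,w)|\leqslant c\,t^{-2p}\,|D(0,w)|,\qquad0\leqslant w<1.\tag{11}$$

**What a faster rate would require.** Let $\nu=2p/K<1$, and suppose that $\hat x^k-x^\star=o(k^{-\nu})$ for every $a\neq0$. As $w\uparrow1$, (10) gives

$$N/D-x^\star=t^2\sum_k(k+1)(\hat x^k-x^\star)w^k=o(t^\nu).$$

For $l=1,\dots,K+1$, let $F_l$ be the face of the cube where $a_1=\dots=a_{l-1}=0$. Let $\|\cdot\|_l$ be the maximum modulus over $F_l$. Set $\vartheta_l=l$ for $l\leqslant K$, and $\vartheta_{K+1}=0$.

For $l\leqslant K$, choose a finite grid in $F_l\cap\{a_l>0\}$ that determines polynomials of degree at most $p$ on $F_l$. The solution is $\vartheta_l$ at each grid point. By equivalence of norms on this space of polynomials,

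$$\|N-\vartheta_lD\|_l=o(t^\nu)\,\|D\|_l.$$

This also holds for $l=K+1$, since $N(0,w)=0$.

Subtract the estimates for $l$ and $l+1$ on $F_{l+1}\subset F_l$. Since $|\vartheta_l-\vartheta_{l+1}|\geqslant1$, we obtain $\|D\|_{l+1}=o(t^\nu)\|D\|_l$. Multiplying over $l=1,\dots,K$ gives

$$|D(0,w)|=o(t^{2p})\,\|D\|_1,$$

which contradicts (11). This proves the claim for $\hat x^k$. The claim for $x^k$ follows, because averaging preserves $o(k^{-\nu})$ when $\nu<1$. □
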